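# The Optimal Slack in Transductive Rademacher Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive risk bound of El-Yaniv and Pechyony consists of an empirical error, a Rademacher complexity and a slack term. We determine how small the slack can be at a fixed confidence level, as the training size $m$ and the test size $u$ grow. The normal quantile required by a single hypothesis is a valid slack for all classes if and only if $\min(m,u)\gg(m+u)^{2/3}$. Far below this threshold the optimal slack is strictly larger, and we compute it exactly. For classes of vanishing complexity the normal quantile suffices at all sample sizes. The lower bounds are explicit constructions. The matching upper bounds rest on an approximate Ehrhard inequality for random partitions and a sharp isoperimetric inequality for families of sets of equal size.

## 1. Introduction

In distribution-free transduction, a fixed sample of $n=m+u$ points is split at random into $m$ training points and $u$ test points. El-Yaniv and Pechyony (2009) bounded the test error of every hypothesis in a class by the sum of its training error, the transductive Rademacher complexity of the class, and a slack that does not depend on the class. With $Q=1/m+1/u$ and confidence $1-\delta$, their slack is

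$$c_0Q\sqrt{\min(m,u)}+(1+o(1))\sqrt{\tfrac Q2\ln\tfrac1\delta},\qquad c_0\approx5.05. \tag{1}$$

At $\delta=0.05$ this exceeds $6.2\sqrt Q$. The obvious lower bound comes from one hypothesis that errs on half of the sample. By the central limit theorem it requires a slack of $\frac z2\sqrt Q$, where $z$ is the upper $\delta$-quantile of the standard normal law. At $\delta=0.05$ this is $0.82\sqrt Q$.

We show that the correct value depends on how $\min(m,u)$ compares with $n^{2/3}$. Far above this threshold the obvious lower bound is the truth: once the Rademacher complexity has been paid, no class needs more slack than a single hypothesis. At or below the threshold some classes need more. Far below it the optimal slack is asymptotic to $\tau_0\sqrt Q$, where

$$\tau_0=\tfrac12\,\mathbf E\max\{|w|,\,z-g\} \tag{2}$$

and $g,w$ are independent standard normal variables. The same value is an asymptotically valid slack in every regime.

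The threshold comes from the ternary Rademacher variables in the definition of the complexity. Put $k=\min(m,u)$. On average $k-k^2/n$ of these variables equal $+1$, with fluctuations of order $\sqrt k$. Hence the positive signs reliably fit inside the smaller part of the partition only when $k^2/n\gg\sqrt k$.

Section 2 defines the optimal slack and states the main theorem. Section 3 develops two inequalities for random subsets. Section 4 uses them to prove the upper bounds, constructs the matching classes, and transfers the result to learning algorithms. Section 5 lists what remains open. Four technical lemmas are proved in Appendices A–D.

### 1.1 Related Work

The closest work is that of Tolstikhin, Zhivotovskiy, and Blanchard (2015). For $m=u$ they replaced the transductive complexity by a permutational one and obtained a bound containing only the second term of (1). They also gave classes on which Rademacher and permutational averages differ by order $m^{-1/2}$. Our Example 3 is in the spirit of those classes, with a constraint added to account for the confidence level.

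Variance-dependent concentration inequalities for the test–train supremum were proved by Tolstikhin, Blanchard, and Kloft (2014) and Yang (2026), and for exchangeable weights by Maillard and Saumard (2026). Tolstikhin and Lopez-Paz (2016) proved minimax lower bounds for realizable transduction. To our knowledge, no earlier result identifies the optimal slack in any regime.

Sharp deviations of Lipschitz functions from their means were studied by Bentkus (2007) and Dzindzalieta (2012). We borrow the reduction to distance functions used in the latter work. The Lipschitz property alone does not yield the normal quantile: even in Gauss space the sharp deviation at level $\delta$ is $\mathbf E(z-g)_+>z$. For convex Lipschitz functions of a Gaussian vector the quantile $z$ does suffice, by the inequality of Ehrhard (1983); see Kwapień (1994) and Valettas (2019). We carry this argument over to partitions. Our Lemma 2 is a discrete, localized form of the proofs of Ehrhard's inequality by Borell (2003) and van Handel (2018). Our Lemma 5 adapts the tensorization argument of Bobkov (1997).

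## 2. Definitions

### 2.1 Learning Model

We use the notation

$$k=\min(m,u),\quad q=\frac kn,\quad p=q(1-q),\quad \rho=\frac1{\sqrt Q}=\sqrt{np},\quad \lambda=\frac{k^{3/2}}n .$$

Note that $k/2\le\rho^2\le k$ and $k-\rho^2=kq=\lambda\sqrt k$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

A *class* is a nonempty set $\mathcal V\subseteq[0,1]^n$ of loss vectors. Let $\Delta(\mathcal V)$ be the supremum, over $\mathbf v\in\mathcal V$, of the test average of $\mathbf v$ minus its training average. The transductive Rademacher complexity is

$$R(\mathcal V)=Q\,\mathbf E\sup_{\mathbf v\in\mathcal V}\langle\boldsymbol\sigma,\mathbf v\rangle,$$

where the $\sigma_i$ are independent and equal $1,-1,0$ with probabilities $p,p,1-2p$. It always lies in $[0,1]$.

Let $S$ be the smaller part of the partition, a uniform $k$-subset of $[n]$. If $S$ is the test set, the test–train gap of $\mathbf v$ is $Q\langle\mathbf 1_S-q\mathbf 1,\mathbf v\rangle$. Otherwise the same formula holds with $\mathbf 1-\mathbf v$ in place of $\mathbf v$, and this replacement preserves $R$. We may therefore assume that $S$ is the test set. Define

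$$f(\mathbf x)=\sup_{\mathbf v\in\mathcal V}\langle\mathbf x,\mathbf v\rangle,\qquad \xi(S)=f(\mathbf 1_S-q\mathbf 1),\qquad r=\mathbf Ef(\boldsymbol\sigma).$$

The event $\Delta>R+t\sqrt Q$ is then the event $\xi>r+t\rho$. The function $f$ is convex and positively homogeneous, and

$$f(\mathbf x)-f(\mathbf x')\le\sum_i(x_i-x_i')_+ . \tag{3}$$

In particular, exchanging coordinates $i$ and $j$ changes $f$ by at most $|x_i-x_j|$.

### 2.2 The Optimal Slack

**Definition 1.** For $\theta\in[0,1]$, the *optimal slack* $\tau=\tau(m,u,\delta,\theta)$ is the infimum of all $t$ such that every class with $R(\mathcal V)\le\theta$ satisfies

$$\mathbf P\{\Delta(\mathcal V)>R(\mathcal V)+t\sqrt Q\}\le\delta .$$

The choice $\theta=1$ imposes no restriction. Throughout, $\delta\in(0,1/2]$ is fixed, $z=\Phi^{-1}(1-\delta)$, and limits are taken along arbitrary sequences with $k\to\infty$. The class may vary along the sequence.

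**Theorem 1.** *Let $\tau_0>z/2$ be given by (2).*

*(a) Always $z/2\le\liminf\tau\le\limsup\tau\le\tau_0$.*

*(b) $\tau\to z/2$ if and only if $\min(\theta,1/\lambda)\to0$.*

*(c) If $\theta=1$ and $\lambda\to0$, then $\tau\to\tau_0$.*

*(d) If $\lambda\to\lambda_0<\infty$ and $\theta\to\theta_0$, then*

$$\liminf\tau\ge\frac z2+\frac{\theta_0}2\,\mathbf E(\sqrt2\,g-z-\lambda_0)_+ .$$

## 3. Two Inequalities for Random Subsets

### 3.1 A Normal Tail Bound over Partitions

The vector $\mathbf 1_S-q\mathbf 1$ takes only two values, and a convex function of it can be concave on the scale of its fluctuations. We remove this effect by interpolating between the two values.

Fix integers $\omega$ with $\omega/\rho\to\infty$ and $\omega/k\to0$. Define

$$y(t)=\begin{cases}\;\;\,b_+\min\{1,(k+\frac12-t)/\omega\},&t\le k+\frac12,\\ -b_-\min\{1,(t-k-\frac12)/\omega\},&t\ge k+\frac12,\end{cases}$$

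where $b_+=\rho^2/(k-\omega/2)$ and $b_-=\rho^2/(n-k-\omega/2)$. For large $k$, the function $y$ is nonincreasing, bounded by $2$, $(2/\omega)$-Lipschitz, and piecewise linear with three breakpoints. Moreover,

$$\sum_{j=1}^ky(j)=\rho^2=-\sum_{j=k+1}^ny(j). \tag{4}$$

Let $\pi$ be a uniform permutation of $[n]$. Put $S=\{i:\pi(i)\le k\}$ and $Y_i=y(\pi(i))$.

**Theorem 2.** *For every sequence of classes and every $t>0$,*

$$\limsup\mathbf P\{\xi(S)>\mathbf Ef(\mathbf Y)+t\rho\}\le1-\Phi(2t).$$

We use the following result of El-Yaniv and Pechyony (2009, Lemma 2). If a function $F$ of a $k$-subset changes by at most $1$ when one element is exchanged, then

$$\mathbf P\{F(S)-\mathbf EF(S)\ge t\rho\}\le\exp\Big(-2t^2\big(1-\tfrac1{2n}\big)\big(1-\tfrac1{2\max(m,u)}\big)\Big). \tag{5}$$

**Lemma 1.** *Let $\tilde\xi(S)=\mathbf E[f(\mathbf Y)\mid S]$. Then $\tilde\xi\ge\xi$, both $\tilde\xi$ and $-\tilde\xi$ satisfy (5), and $\mathbf E(f(\mathbf Y)-\tilde\xi)^2=O(\omega)$.*

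**Proof:** By (4), $\mathbf E[\mathbf Y\mid S]=\mathbf 1_S-q\mathbf 1$, so Jensen's inequality gives $\tilde\xi\ge\xi$.

Exchanging $i\in S$ with $j\notin S$ exchanges $Y_i$ and $Y_j$. Hence it changes $\tilde\xi$ by at most $\mathbf E[Y_i-Y_j\mid S]=1$.

Given $S$, the vector $\mathbf Y$ is determined by the points of ranks $k-\omega+1,\dots,k+\omega$. Reveal them one at a time. Two possible outcomes of a step can be coupled by a transposition, so each of the $2\omega$ martingale differences of $f(\mathbf Y)$ is bounded by $4$. $\square$

The next lemma is a version of Ehrhard's inequality in which only nearby points are averaged. For a bounded function $G$ on $[0,1]^n$, write $\mathcal M(G)=\Phi^{-1}\big(\int\Phi(G(\mathbf x))\,d\mathbf x\big)$.

**Lemma 2.** *For every $L$ there is a constant $C$ with the following property. Let $0<b\le1/C$ and $0<\ell\le1$. Let $G_0,G_1,G_2:[0,1]^n\to[-L,L]$ be Borel functions that, in each coordinate with the others fixed, have total variation at most $b$ and are constant on $[\ell,1]$. Then there are random vectors $\mathbf X^1,\mathbf X^2$ and $\mathbf X^0=(\mathbf X^1+\mathbf X^2)/2$ in $[0,1]^n$ such that:*

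*(i) $\|\mathbf X^1-\mathbf X^2\|_\infty\le Cb\ell$;*

*(ii) each $\mathbf X^j$ has a density whose square has integral at most $e^{Cnb^2\ell}$;*

*(iii) the following inequality holds:*

$$\frac{\mathcal M(G_1)+\mathcal M(G_2)}2-\mathcal M(G_0)\le\mathbf E\Big(\frac{G_1(\mathbf X^1)+G_2(\mathbf X^2)}2-G_0(\mathbf X^0)\Big)_++Cnb^3\ell .$$

To apply it, we generate the permutation by ranking. For $\mathbf x\in[0,1]^n$, rank the numbers $\min(x_i,2q)$ in increasing order, breaking ties by index. Let $\mathbf Y(\mathbf x)$ be the vector whose $i$th coordinate is $y$ evaluated at the rank of $i$.

If $\mathbf U$ is uniform on $[0,1]^n$, then with probability tending to one at least $k+\omega$ of its coordinates are below $2q$. On that event the truncation at $2q$ has no effect on $\mathbf Y(\mathbf U)$. Thus the laws of $\mathbf Y(\mathbf U)$ and $\mathbf Y$ are at total variation distance $o(1)$.

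**Lemma 3.** *Suppose that $\mathbf X^1$, $\mathbf X^2$ and $\mathbf X^0=(\mathbf X^1+\mathbf X^2)/2$ have densities bounded in $L^2([0,1]^n)$, and that $\|\mathbf X^1-\mathbf X^2\|_\infty=O(\rho/n)$. Then*

$$\big\|\mathbf Y(\mathbf X^0)-\tfrac12\mathbf Y(\mathbf X^1)-\tfrac12\mathbf Y(\mathbf X^2)\big\|_1=o_P(\rho).$$

Lemmas 2 and 3 are proved in Appendices A and B.

**Proof of Theorem 2:**

*Step 1: Passing to a limit law.* Let $W=(\tilde\xi-\mathbf Ef(\mathbf Y))/\rho$. By Lemma 1, it suffices to treat subsequences along which $W$ converges in law. Let $H$ be the limiting distribution function. It has mean zero and satisfies $1-H(t)\le e^{-2t^2}$ for $t>0$. Put

$$F(\mathbf x)=\big(f(\mathbf Y(\mathbf x))-\mathbf Ef(\mathbf Y)\big)/\rho .$$

Since $\omega=o(\rho^2)$, Lemma 1 shows that $F(\mathbf U)$ also converges in law to $H$.

*Step 2: Concavity of $\Phi^{-1}\circ H$.* As $x_i$ increases from $0$ to $1$, the point $i$ moves through the ranking by adjacent transpositions, and it stops moving when $x_i=2q$. By (3), the total variation of $F$ in this coordinate is at most $(y(1)-y(n))/\rho\le4/\rho$.

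Fix $t_1,t_2$ with $H(t_1),H(t_2)>0$, put $t_0=(t_1+t_2)/2$, and fix $L,\varepsilon>0$. For $j=1,2$, let $\gamma_j$ equal $L$ up to $t_j$ and $-3L$ from $t_j+\varepsilon$ on. Let $\gamma_0$ equal $L$ up to $t_0+\varepsilon$ and $-L$ from $t_0+2\varepsilon$ on. Interpolate linearly in between. Then

$$\gamma_0\big(\tfrac{s_1+s_2}2\big)\ge\tfrac12\gamma_1(s_1)+\tfrac12\gamma_2(s_2)\qquad\text{for all }s_1,s_2. \tag{6}$$

Indeed, the left side equals $L$ if $s_j\le t_j+\varepsilon$ for both $j$, and otherwise the right side is at most $-L$.

Apply Lemma 2 to $G_j=\gamma_j\circ F$, with $\ell=2q$ and $b=O(1/\rho)$. Here $b\ell=O(\rho/n)$, $nb^2\ell=O(1)$ and $nb^3\ell\to0$. Lemma 3, (3) and the convexity of $f$ give

$$F(\mathbf X^0)\le\tfrac12F(\mathbf X^1)+\tfrac12F(\mathbf X^2)+o_P(1).$$

The $\gamma_j$ are bounded, nonincreasing and Lipschitz. Hence, by (6), the right side of (iii) tends to zero. Passing to the limit in (iii), we obtain

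$$\tfrac12\sum_{j=1,2}\Phi^{-1}\big(\Phi(L)H(t_j)\big)\le\Phi^{-1}\big(\min\{1,H(t_0+2\varepsilon)+\Phi(-L)\}\big).$$

Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\frac12\Phi^{-1}(H(t_1))+\frac12\Phi^{-1}(H(t_2))\le\Phi^{-1}(H(t_0))$.

*Step 3: From convexity to the normal tail.* Let $\psi(a)=\inf\{t:H(t)\ge\Phi(a)\}$, so that $\psi(g)$ has law $H$. By Step 2, $\psi$ is midpoint convex. It is also nondecreasing, hence convex.

Its slope never exceeds $1/2$. Otherwise $\psi(a)\ge sa-C$ for some $s>1/2$ and all large $a$, which contradicts $1-H(t)\le e^{-2t^2}$. Jensen's inequality gives $\psi(0)\le\mathbf E\psi(g)=0$. Therefore $\psi(a)\le a_+/2$ for all $a$. Since $\xi\le\tilde\xi$,

$$\limsup\mathbf P\{\xi>\mathbf Ef(\mathbf Y)+t\rho\}\le\mathbf P\{\psi(g)\ge t\}\le1-\Phi(2t).\qquad\square$$

### 3.2 The Distance to a Family of $k$-Subsets

Let $B\subseteq[n]$ contain each point independently with probability $q$. For a family $\mathcal A$ of $k$-subsets, put $d(B,\mathcal A)=\min_{S'\in\mathcal A}|B\triangle S'|$.

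**Theorem 3.** *If $q\to0$ and $\mathbf P\{S\in\mathcal A\}\ge\delta$, then*

$$\limsup\frac{\mathbf E\,d(B,\mathcal A)}{\sqrt k}\le\mathbf E\max\{|w|,z-g\}=2\tau_0 .$$

Here $w$ accounts for correcting the size of $B$, and $z-g$ for entering the family. The two costs combine by a maximum, because the same insertions and deletions can serve both purposes. The constant is sharp, as Section 4 will show.

For $a\ge0$ let $\Psi(a)=\mathbf E\max\{|w|,a\}$, so that $\Psi'(a)=2\Phi(a)-1$. Define $\Gamma$ by $\Gamma(\Psi(a))=\Psi'(a)^2$, with $\Gamma=0$ to the left of $\Psi(0)$. Since $\Gamma'(\Psi(a))=4\varphi(a)$, the function $\Gamma$ is nondecreasing and Lipschitz, and it is concave on $[\Psi(0),\infty)$.

**Lemma 4.** *Let $H:\mathbb R\to\mathbb R$ be Lipschitz, with $H(s)\ge|s|$. Suppose that $H'(s)=\mathbf E_Xv(s,X)$ almost everywhere, where $|v|\le1$ and $X$ takes finitely many values. Then*

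$$\mathbf E_X\big(\mathbf E_wv(w,X)\big)^2\le\Gamma(\mathbf EH(w)).$$

Write $\mathrm{Var}_i$ for the variance in the $i$th variable, with the others fixed.

**Lemma 5.** *Let $K\to\infty$, and let $T$ be a function of at most $K$ independent variables. Suppose that, uniformly, $T=O(1)$, a change in one variable changes $T$ by $O(K^{-1/2})$, and $\sum_i\mathrm{Var}_iT\le1+o(1)$. If $\liminf\mathbf P\{T\le a\}\ge\delta$, then for every $t>0$,*

$$\liminf\mathbf P\{T\le a+t\}\ge\Phi(t-z).$$

These lemmas are proved in Appendices C and D.

**Proof of Theorem 3:**

*Step 1: Reduction to independent draws.* Let $X_1,X_2,\dots$ be independent and uniform on $[n]$, and let $\mathbf M_j\in\mathbb Z^n$ be the vector of counts of the first $j$ draws. Put $\kappa=-n\ln(1-q)$ and $K=\lceil\kappa\rceil\sim k$. If $N$ is an independent Poisson variable of mean $\kappa$, then $\operatorname{supp}\mathbf M_N$ has the law of $B$.

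The size of $\operatorname{supp}\mathbf M_K$ has mean $k+O(1)$. By the Efron–Stein inequality its variance is at most $K^2/n=o(k)$. Adding or deleting uniformly random points therefore turns this support into a uniform $k$-subset with $o_P(\sqrt k)$ changes.

Consequently there is a set $\mathcal B$ of count vectors of total mass $K$, whose supports are all within distance $o(\sqrt k)$ of $\mathcal A$, such that $\mathbf P\{\mathbf M_K\in\mathcal B\}\ge\delta-o(1)$. Put $D_j=\min_{\mathbf M\in\mathcal B}\|\mathbf M_j-\mathbf M\|_1$. Then

$$D_j\ge|j-K|,\qquad|D_{j+1}-D_j|\le1,\qquad\mathbf E\,d(B,\mathcal A)\le\mathbf ED_N+o(\sqrt k).$$

Let $K_0=K-\lceil K^{2/3}\rceil$ and $J=\max\{K_0,K+\lceil w\sqrt K\rceil\}$, with $w$ independent of the draws. By the central limit theorem, $J$ and $N$ can be coupled with $\mathbf E|J-N|=o(\sqrt K)$. So it suffices to show that $\limsup\mathbf EF\le2\tau_0$, where

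$$F=\mathbf E[D_J\mid X_1,\dots,X_{K_0}]/\sqrt K .$$

This function is symmetric, and a change in one variable changes it by at most $2/\sqrt K$.

We have $D_J\le D_K+|J-K|$, and $D_K=0$ with probability at least $\delta-o(1)$. Also, the conditional variance of $D_K$ given $X_1,\dots,X_{K_0}$ is at most $K-K_0=o(K)$. Hence

$$\liminf\mathbf P\{F\le\Psi(\varepsilon)\}\ge\delta\qquad\text{for every }\varepsilon>0. \tag{7}$$

*Step 2: A pointwise variance bound.* Fix $X_1,\dots,X_{K_0-1}$. For $j\ge K_0-1$, let $G_j$ be the conditional expectation of $D_j$. For $j\ge K_0$ put

$$v_j(x)=\mathbf E[D_j\mid X_1,\dots,X_{K_0-1},X_{K_0}=x]-G_{j-1}.$$

Removing draw number $K_0$ from $\mathbf M_j$ leaves a vector with the conditional law of $\mathbf M_{j-1}$. Thus $|v_j|\le1$. Also $\mathbf Ev_j(X_{K_0})=G_j-G_{j-1}$.

Let $H$ interpolate linearly the values $G_j/\sqrt K$ at the points $(j-K)/\sqrt K$. Extend it with slope $-1$ to the left of the first point $s_0$, noting that $s_0\to-\infty$. Put $v(s,x)=v_{K+\lceil s\sqrt K\rceil}(x)$ for $s>s_0$, and $v(s,x)=-1$ otherwise. The hypotheses of Lemma 4 hold with $X=X_{K_0}$. Uniformly in all variables,

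$$\mathbf EH(w)=F+o(1),\qquad\sqrt K\,F=\mathbf E_wG_{J-1}+\mathbf E_wv(w,X_{K_0})+o(1).$$

The term $\mathbf E_wG_{J-1}$ does not depend on $X_{K_0}$. By Lemma 4 and symmetry, for every $i$,

$$K\,\mathrm{Var}_iF\le\Gamma(F)+o(1). \tag{8}$$

*Step 3: Isoperimetry.* Fix $0<\varepsilon<L$. Clip $F$ to $[\Psi(\varepsilon),\Psi(L)]$ and apply $\Psi^{-1}$; call the result $T$.

As one variable varies, $F$ stays in an interval of length $2/\sqrt K$. If this interval misses the clipping range, $T$ is constant. Otherwise the map $F\mapsto T$ has Lipschitz constant at most $(1+o(1))\Gamma(F)^{-1/2}$ on the interval, and $\Gamma(F)$ is bounded away from zero. So (8) gives $\sum_i\mathrm{Var}_iT\le1+o(1)$.

Apply Lemma 5 with $a=\varepsilon$, using (7). Since $\varepsilon$ and $L$ are arbitrary,

$$\limsup\mathbf P\{F>\Psi(a)\}\le\mathbf P\{z-g>a\}\qquad\text{for every }a>0 .$$

Finally, $F\ge0$ is bounded in $L^2$, by (7) and the bounded-differences estimate $\mathrm{Var}\,F\le1$. Integrating the tail bound gives $\limsup\mathbf EF\le\mathbf E\Psi((z-g)_+)=2\tau_0$. $\square$

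## 4. Bounds on the Optimal Slack

### 4.1 Upper Bounds

To use Theorem 2 we must compare $\mathbf Ef(\mathbf Y)$ with $r$.

**Lemma 6.** *Let $N$ be binomial with parameters $n,p$, and let $e=\mathbf E(N-k+\omega)_+$. If $2e<\rho^2$, then*

$$(1-2e/\rho^2)\,\mathbf Ef(\mathbf Y)\le r .$$

**Proof:** Let $\bar f(\mathbf x)$ be the average of $f$ over all permutations of the coordinates of $\mathbf x$. It is symmetric, convex and positively homogeneous. If $\boldsymbol\sigma^\downarrow$ is the decreasing rearrangement of $\boldsymbol\sigma$, then $r\ge\bar f(\mathbf E\boldsymbol\sigma^\downarrow)$.

The sum of the first $l$ coordinates of $\mathbf E\boldsymbol\sigma^\downarrow$ is

$$P(l)=\rho^2-\mathbf E(N-l)_+-\mathbf E(N-(n-l))_+ .$$

This function is concave, vanishes at $0$ and $n$, and is at least $\rho^2-2e$ for $|l-k|\le\omega$.

The partial sums of $(y(1),\dots,y(n))$ vanish at $0$ and $n$, never exceed $\rho^2$, and are linear on $[0,k-\omega]$ and on $[k+\omega,n]$. After multiplication by $1-2e/\rho^2$ they are therefore at most $P(l)$ for every $l$. So the rescaled vector is majorized by $\mathbf E\boldsymbol\sigma^\downarrow$. The lemma follows because symmetric convex functions are monotone under majorization. $\square$

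*The normal quantile.* Since $\mathbf EN=\rho^2=k-kq$ and $\mathrm{Var}\,N\le\rho^2$, we always have $e\le\omega+\rho=o(\rho^2)$. Lemma 6 then gives

$$\mathbf Ef(\mathbf Y)\le r+O(e\,R(\mathcal V)). \tag{9}$$

If $\theta\to0$, let $\omega/\rho\to\infty$ so slowly that $\omega=o(k)$ and $\omega\theta=o(\rho)$. The error in (9) is then $o(\rho)$.

If $\lambda\to\infty$, take $\omega=\lceil\rho\sqrt\lambda\rceil=o(kq)$. The inequality $(x-a)_+\le x^2/(4a)$, valid for $a>0$, gives

$$e\le\frac{\rho^2}{4(kq-\omega)}=O(\rho/\lambda).$$

Again the error in (9) is $o(\rho)$.

In both cases Theorem 2 shows that every admissible sequence of classes satisfies

$$\limsup\mathbf P\{\xi>r+t\rho\}\le1-\Phi(2t)<\delta\qquad\text{for }t>z/2 .$$

Passing to subsequences, we conclude that $\limsup\tau\le z/2$ whenever $\min(\theta,1/\lambda)\to0$.

*The universal bound.* To prove $\limsup\tau\le\tau_0$, it remains to treat subsequences on which $\lambda$ is bounded. On these, $q\to0$. Suppose that for some class the family $\mathcal A=\{S':\xi(S')>r+t\rho\}$ has probability greater than $\delta$.

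The vector $\boldsymbol\sigma$ has the law of $\mathbf 1_B-\mathbf 1_{B'}$, where $B'$ is an independent copy of $B$. By Jensen's inequality and (3),

$$r\ge\mathbf Ef(\mathbf 1_B-q\mathbf 1)\ge r+t\rho-\mathbf E\min_{S'\in\mathcal A}|S'\setminus B| .$$

Now $|S'\setminus B|=\frac12(|S'\triangle B|+k-|B|)$ and $\mathbf E|B|=k$. Hence $t\rho\le\frac12\mathbf E\,d(B,\mathcal A)$. Since $\rho\sim\sqrt k$, Theorem 3 gives $t\le\tau_0+o(1)$.

### 4.2 Lower Bounds

Fix $A\subseteq[n]$ with $|A|=\lfloor n/2\rfloor$, and fix $z'<z$. Put

$$l=\lceil k/2+z'\rho/2\rceil,\qquad\mathcal E=\{|S\cap A|\ge l\}.$$

By the hypergeometric central limit theorem, $\mathbf P(\mathcal E)\to1-\Phi(z')>\delta$. Thus, for large $k$, an admissible class with $\xi\ge x$ on $\mathcal E$ shows that $\tau\ge(x-r)/\rho$.

Let $N_1$ and $N_2$ count the coordinates of $\boldsymbol\sigma$ equal to $+1$ inside and outside $A$. When $q\to0$,

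$$\Big(\frac{N_1+N_2-\rho^2}\rho,\ \frac{N_1-N_2}\rho\Big)\Rightarrow(w,g), \tag{10}$$

and the second moments are bounded.

**Example 1 (one hypothesis).** Let $\mathcal V=\{\mathbf 1_A\}$. Then $r=0$, and $\xi\ge z'\rho/2$ on $\mathcal E$. Letting $z'\uparrow z$ gives $\liminf\tau\ge z/2$. This completes the proof of (a) and of the "if" part of (b).

**Example 2 (a budget of errors).** Suppose that $\lambda\to\lambda_0<\infty$ and $\theta\to\theta_0$. Let

$$\mathcal V=\{(1-\theta)\mathbf 1_A+\theta\mathbf 1_{S'}:S'\subseteq A,\ |S'|=l\}.$$

Then $R(\mathcal V)\le\theta$ and $r\le\theta\,\mathbf E\min(l,N_1)$. On $\mathcal E$ we may choose $S'\subseteq S\cap A$, so that

$$\xi\ge(1-\theta)z'\rho/2+\theta\,l(1-q).$$

We have $lq/\rho\to\lambda_0/2$. By (10), $(l-N_1)/\rho$ converges in law to $(\lambda_0+z'-\sqrt2\,g)/2$. Therefore

$$\begin{aligned}\liminf\tau&\ge(1-\theta_0)\frac{z'}2+\frac{\theta_0}2\Big(\mathbf E(\lambda_0+z'-\sqrt2\,g)_+-\lambda_0\Big)\\&=\frac{z'}2+\frac{\theta_0}2\,\mathbf E(\sqrt2\,g-z'-\lambda_0)_+ .\end{aligned}$$

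Letting $z'\uparrow z$ proves (d). If $\min(\theta,1/\lambda)$ does not tend to zero, then (d) applies to a subsequence with $\theta_0>0$. This proves the "only if" part of (b).

**Example 3 (the extremal class).** Suppose that $\lambda\to0$ and $\theta=1$. Let

$$\mathcal V=\{\mathbf 1_{S'}:|S'|=k,\ |S'\cap A|\ge l\}.$$

On $\mathcal E$ the choice $S'=S$ gives $\xi\ge k(1-q)=\rho^2$. Every admissible $S'$ has $k$ points, at most $k-l$ of them outside $A$. Hence

$$f(\boldsymbol\sigma)\le\min\{k,\ N_1+N_2,\ N_1+k-l\}.$$

Here $k=\rho^2+o(\rho)$, so (10) gives

$$\liminf\frac{\rho^2-r}\rho\ge\mathbf E\max\Big\{0,\,-w,\,\frac{z'-w-g}2\Big\}=\frac12\mathbf E\max\{|w|,z'-g\}.$$

For the last equality, add the mean-zero variable $w/2$ to the maximum. Letting $z'\uparrow z$ proves (c) and completes the proof of Theorem 1. $\square$

**Remark 1.** The complexity of the class in Example 3 tends to one. Example 2 shows that a slack strictly above $z/2$ is needed under every fixed positive cap on the complexity, as long as $\lambda$ stays bounded.

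### 4.3 Risk Bounds and Comparison with Related Results

Consider binary labels and an algorithm that outputs soft labels $\mathbf h\in\mathbb R^n$. Let $\mathcal H_{\rm out}$ be the set of its outputs over all partitions. Let $\mathcal L_u$ be the 0/1 test error. For $\gamma>0$, let $\widehat{\mathcal L}^\gamma_m$ be the training error under the margin loss, which assigns $\min\{1,(1-ah/\gamma)_+\}$ to the prediction $h$ and the label $a$. Theorem 2 of El-Yaniv and Pechyony (2009) states that, with probability at least $1-\delta$, all $\mathbf h\in\mathcal H_{\rm out}$ satisfy

$$\mathcal L_u(\mathbf h)\le\widehat{\mathcal L}_m^\gamma(\mathbf h)+\frac{R(\mathcal H_{\rm out})}\gamma+t\sqrt Q, \tag{11}$$

where $t\sqrt Q$ is the slack (1).

**Corollary 1.** *Let $\tau'$ be the infimum of all $t$ for which this statement holds for all samples and algorithms. Then $\limsup\tau'\le\tau_0$, and $\tau'\to\tau_0$ if $\lambda\to0$. Moreover, $\tau'\to z/2$ if and only if $\lambda\to\infty$. For algorithms with $R(\mathcal H_{\rm out})/\gamma\to0$, every $t>z/2$ is eventually valid, whatever the behavior of $\lambda$.*

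**Proof:** The margin loss dominates the 0/1 loss. By the contraction inequality of El-Yaniv and Pechyony (2009, inequality (14)), the class of margin loss vectors has complexity at most $R(\mathcal H_{\rm out})/\gamma$. So the upper bounds follow from Theorem 1.

For the lower bounds, note that when $\theta=1$ the classes of Section 4.2 consist of binary vectors. Take distinct points, all with label $+1$. On each partition, let the algorithm choose $\mathbf v\in\mathcal V$ with the largest test–train gap and output $\mathbf h=\gamma(\mathbf 1-(1+1/n)\mathbf v)$. Both loss vectors of $\mathbf h$ equal $\mathbf v$. Also $R(\mathcal H_{\rm out})/\gamma\le R(\mathcal V)+1/n$, and $1/n=o(\sqrt Q)$. $\square$

Theorem 2 also applies to bounds stated in terms of other complexities.

**Corollary 2.** *If $\mathbf E\Delta(\mathcal V)\to0$, then for every $t>0$,*

$$\limsup\mathbf P\{\Delta(\mathcal V)>\mathbf E\Delta(\mathcal V)+t\sqrt Q\}\le1-\Phi(2t).$$

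**Proof:** Repeat the proof of Lemma 6 with $\mathbf 1_S-q\mathbf 1$ in place of $\boldsymbol\sigma$. Its ordered partial sums are at least $\rho^2-\omega$ for $|l-k|\le\omega$. Hence $\mathbf Ef(\mathbf Y)\le\mathbf E\xi+O(\omega\,\mathbf E\Delta)$. Let $\omega/\rho\to\infty$ slowly and apply Theorem 2. $\square$

Thus the normal quantile may be used with any vanishing upper bound on $\mathbf E\Delta$. This includes the expected permutational complexity of Tolstikhin et al. (2015).

The table compares limiting slacks in units of $\sqrt Q$. The second column takes $q\to0$, the most favorable case for (1). The third is the slack of Tolstikhin et al. for $m=u$, with their expected complexity. The last column uses the identity

$$\tau_0=\frac1{\sqrt{2\pi}}+\frac12\int_{-\infty}^z\Phi(s/\sqrt2)^2\,ds,$$

which follows from $\mathbf P\{|w|+g\le s\}=\Phi(s/\sqrt2)^2$.

| $\delta$ | Slack (1) | $\sqrt{\ln(1/\delta)/2}$ | Optimal, $k\gg n^{2/3}$ | Optimal, $k\ll n^{2/3}$ |
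|---|---|---|---|---|
| 0.5 | 5.63 | 0.589 | 0 | 0.482 |
| 0.05 | 6.27 | 1.224 | 0.822 | 0.905 |
| 0.01 | 6.56 | 1.517 | 1.163 | 1.192 |

## 5. Concluding Remarks

We have determined the optimal slack of the transductive Rademacher bound on both sides of the threshold $\min(m,u)=n^{2/3}$, and for all classes of vanishing complexity.

Two questions remain. When $\lambda$ tends to a finite positive limit, we place the optimal slack between the bounds in Theorem 1(d) and 1(a), but we do not determine it. Also, our upper bounds are asymptotic at a fixed $\delta$. They are uniform over classes, but the compactness argument in Theorem 2 gives no rate. Explicit error terms would be needed to use these constants at a given sample size.

## Appendix A. Proof of Lemma 2

All constants depend only on $L$. We construct the three vectors one coordinate at a time, from independent uniform variables $U_1,\dots,U_n$.

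Let $a_i^j\in[-L,L]$ be the value of $\mathcal M$ on the function obtained from $G_j$ by fixing its first $i$ arguments at $X_1^j,\dots,X_i^j$. Thus $a_0^j=\mathcal M(G_j)$ and $a_n^j=G_j(\mathbf X^j)$.

Suppose that the first $i-1$ coordinates have been constructed. View $a_i^j$ as a function of $X_i^j=s\in[0,1]$, and write it as $\bar a^j+\zeta^j(s)$ with $\int\zeta^j=0$. The function $\zeta^j$ has total variation $O(b)$ and is constant on $[\ell,1]$. Hence

$$\|\zeta^j\|_\infty=O(b),\qquad\|\zeta^j\|_1=O(b\ell).$$

Expanding $\Phi(a_{i-1}^j)=\int\Phi(\bar a^j+\zeta^j)$ to second order, with $\Phi''(a)=-a\varphi(a)$, gives

$$\bar a^j=a_{i-1}^j\big(1+\tfrac12\|\zeta^j\|_2^2\big)+O(b^3\ell). \tag{12}$$

Define

$$e^j=-\tfrac12a_{i-1}^j(\zeta^0+\zeta^j)\quad(j=1,2),\qquad e^0=\tfrac12(e^1+e^2),\qquad T^j(s)=s-\int_0^se^j .$$

Each $e^j$ has integral zero, and $\|e^j\|_\infty\le1/2$ when $b$ is small. So $T^j$ is an increasing bi-Lipschitz bijection of $[0,1]$ that moves points by $O(b\ell)$. Set $X_i^j=T^j(U_i)$. Then $X_i^0=(X_i^1+X_i^2)/2$, and (i) holds.

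Since the maps are bijections, the first $i-1$ coordinates of any one of the three vectors determine $U_1,\dots,U_{i-1}$. The square of the conditional density of $X_i^j$ has integral

$$\int\frac{ds}{1-e^j(s)}\le1+2\|e^j\|_2^2=1+O(b^2\ell).$$

Multiplying over $i$ gives (ii).

A change of variables shows that $\int(\zeta^j\circ T^j)(1-e^j)=0$. Also, $\|\zeta^j\circ T^j-\zeta^j\|_1$ is at most twice the largest displacement times the total variation of $\zeta^j$, which is $O(b^2\ell)$. Therefore

$$\int\zeta^j\circ T^j=\int(\zeta^j\circ T^j)\,e^j=\langle\zeta^j,e^j\rangle+O(b^3\ell). \tag{13}$$

Put $Z_i=\frac12a_i^1+\frac12a_i^2-a_i^0$. For $j=1,2$ we have

$$\langle\zeta^j-\zeta^0,e^j\rangle=\tfrac12a_{i-1}^j\big(\|\zeta^0\|_2^2-\|\zeta^j\|_2^2\big).$$

Combining this with (12) and (13) yields

$$\mathbf E[Z_i\mid U_1,\dots,U_{i-1}]=\beta_iZ_{i-1}+O(b^3\ell),\qquad\beta_i=1+\tfrac12\|\zeta^0\|_2^2 .$$

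The factor $\beta_i\ge1$ is determined by $U_1,\dots,U_{i-1}$. Hence

$$Z_0=\mathbf E\frac{Z_n}{\beta_1\cdots\beta_n}+O(nb^3\ell)\le\mathbf E(Z_n)_++O(nb^3\ell),$$

which is (iii). $\square$

## Appendix B. Proof of Lemma 3

For $\mathbf x\in[0,1]^n$ put $N_{\mathbf x}(t)=|\{i:nx_i\le t\}|$, and define

$$c(\mathbf x)=N_{\mathbf x}(k)-k,\qquad\eta(\mathbf x)=\sup_{|t-k|\le3\omega}|N_{\mathbf x}(t)-t-c(\mathbf x)| .$$

For a uniform vector, $c=O_P(\rho)$. Also $\eta=O_P(\sqrt\omega)=o_P(\rho)$, as one sees by conditioning on the number of points in the window and applying the Dvoretzky–Kiefer–Wolfowitz inequality. With probability tending to one, the coordinates are distinct and the truncation at $2q$ has no effect. By the Cauchy–Schwarz inequality and the assumption on the densities, all these statements hold for each $\mathbf X^j$.

Write $c_j=c(\mathbf X^j)$, and define $\widehat Y_i^j=y(nX_i^j+c_j)$. With probability tending to one, $|c_j|+\eta(\mathbf X^j)\le\omega$. In that case $\widehat{\mathbf Y}^j$ and $\mathbf Y(\mathbf X^j)$ agree at every $i$ with $|nX_i^j-k|>3\omega$. There are $O_P(\omega)$ other coordinates, and at each of them the two vectors differ by at most $2\eta(\mathbf X^j)/\omega$. Hence

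$$\|\widehat{\mathbf Y}^j-\mathbf Y(\mathbf X^j)\|_1=o_P(\rho). \tag{14}$$

Put $\bar c=(c_1+c_2)/2$ and $\bar Y_i=y(nX_i^0+\bar c)$. The argument of $y$ here is the midpoint of the arguments that define $\widehat Y_i^1$ and $\widehat Y_i^2$. Those two arguments differ by at most some $D=O_P(\rho)$, uniformly in $i$.

Thus $\bar Y_i=(\widehat Y_i^1+\widehat Y_i^2)/2$ unless $nX_i^0$ is within $D+|\bar c|$ of one of the three breakpoints of $y$. The bound on $\eta(\mathbf X^0)$ shows that there are $O_P(\rho)$ such coordinates. Each contributes an error of at most $2D/\omega$. Therefore

$$\big\|\bar{\mathbf Y}-\tfrac12\widehat{\mathbf Y}^1-\tfrac12\widehat{\mathbf Y}^2\big\|_1=O_P(\rho^2/\omega)=o_P(\rho). \tag{15}$$

It remains to compare $\bar{\mathbf Y}$ with $\widehat{\mathbf Y}^0$. Since $y$ is monotone, no two coordinates of their difference have opposite signs. So its $\ell_1$ norm is the absolute value of its sum. The coordinates of every $\mathbf Y(\mathbf x)$ sum to zero by (4). By (14) and (15), the coordinate sums of $\bar{\mathbf Y}$ and $\widehat{\mathbf Y}^0$ are both $o_P(\rho)$. Hence $\|\bar{\mathbf Y}-\widehat{\mathbf Y}^0\|_1=o_P(\rho)$. Together with (14) and (15), this proves the lemma. $\square$

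## Appendix C. Proof of Lemma 4

For measurable $v:\mathbb R\to[-1,1]$, define

$$\Lambda(v)=\tfrac12\int\big[(1+v)(1-\Phi)+(1-v)\Phi\big]\,ds .$$

The integrand is nonnegative and affine in $v$. The functions $H(s)+s$ and $H(s)-s$ are nonnegative, so

$$H(s)+s\ge\int_{-\infty}^s(1+H'),\qquad H(s)-s\ge\int_s^\infty(1-H').$$

Average these two inequalities and take the Gaussian expectation. This gives

$$\mathbf E_X\Lambda(v(\cdot,X))=\Lambda(H')\le\mathbf EH(w)<\infty. \tag{16}$$

Now let $v$ be any function with $\Lambda(v)<\infty$. Then $|\mathbf Ev(w)|<1$. Choose $c$ so that $v_c(s)=\operatorname{sign}(s-c)$ has the same Gaussian mean as $v$. Thus $|\mathbf Ev(w)|=\Psi'(|c|)$.

The function $\chi=(1-2\Phi)/\varphi$ is decreasing. Also $v-v_c$ is nonnegative to the left of $c$ and nonpositive to the right of $c$. Hence

$$\Lambda(v)-\Lambda(v_c)=\tfrac12\int(v-v_c)\big(\chi-\chi(c)\big)\varphi\,ds\ge0 .$$

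Moreover,

$$\Lambda(v_c)=\mathbf E|w-c|=\tfrac12\mathbf E\big(|w-c|+|w+c|\big)=\Psi(|c|).$$

It follows that $\Lambda(v)\ge\Psi(0)$ and $(\mathbf Ev(w))^2\le\Gamma(\Lambda(v))$. Apply this to $v(\cdot,X)$ and average over $X$. The concavity and monotonicity of $\Gamma$, together with (16), complete the proof. $\square$

## Appendix D. Proof of Lemma 5

Let $I=\varphi\circ\Phi^{-1}$, so that $I''=-1/I$. Let $\chi$ be a function of the given variables, with values in a fixed compact subinterval of $(0,1)$ and with oscillation $O(K^{-1/2})$ in each variable. We first show that

$$I(\mathbf E\chi)\le\mathbf E\sqrt{I(\chi)^2+\textstyle\sum_i\mathrm{Var}_i\chi}+O(K^{-1/2}). \tag{17}$$

For a function of one variable, with mean $\mu$ and variance $v=O(1/K)$, Taylor's formula gives

$$\mathbf EI(\chi)=I(\mu)-\frac v{2I(\mu)}+O(K^{-3/2}),\qquad\sqrt{I(\chi)^2+v}=I(\chi)+\frac v{2I(\mu)}+O(K^{-3/2}).$$

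So in this case (17) holds with error $O(K^{-3/2})$.

In general, let $\chi_i$ be the conditional expectation of $\chi$ given the first $i$ variables, and let $\mathbf E_i$ denote expectation in the $i$th variable. Convexity gives

$$\Big(\sum_{j<i}\mathrm{Var}_j\chi_{i-1}\Big)^{1/2}\le\mathbf E_i\Big(\sum_{j<i}\mathrm{Var}_j\chi_i\Big)^{1/2}.$$

Together with the one-variable case and Minkowski's inequality in $\mathbb R^2$, this yields

$$\sqrt{I(\chi_{i-1})^2+\textstyle\sum_{j<i}\mathrm{Var}_j\chi_{i-1}}\le\mathbf E_i\sqrt{I(\chi_i)^2+\textstyle\sum_{j\le i}\mathrm{Var}_j\chi_i}+O(K^{-3/2}).$$

Taking expectations and iterating proves (17).

Fix $c>0$. Apply (17) to $\chi=\Phi(c(s-T))$, and put $H(s)=\mathbf E\chi$. Uniformly for $s\in[a,a+t]$,

$$\sum_i\mathrm{Var}_i\chi\le c^2\varphi(c(s-T))^2+o(1).$$

Since $I(\chi)=\varphi(c(s-T))$, we obtain

$$I(H(s))\le\frac{\sqrt{1+c^2}}c\,H'(s)+o(1).$$

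As $H$ is bounded away from $0$ and $1$, this means that $(\Phi^{-1}\circ H)'\ge c/\sqrt{1+c^2}-o(1)$. For $0<\varepsilon<t/2$, integrate from $a+\varepsilon$ to $a+t-\varepsilon$, and use

$$H(a+\varepsilon)\ge\Phi(c\varepsilon)\,\mathbf P\{T\le a\},\qquad H(a+t-\varepsilon)\le\mathbf P\{T\le a+t\}+\Phi(-c\varepsilon).$$

Let $K\to\infty$, then $c\to\infty$, and then $\varepsilon\to0$. Since $\Phi^{-1}(\delta)=-z$, the lemma follows. $\square$

## References

Bentkus, V. (2007). On measure concentration for separately Lipschitz functions in product spaces. *Israel Journal of Mathematics*, 158, 1–17.

Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 25, 206–214.

Borell, C. (2003). The Ehrhard inequality. *Comptes Rendus Mathématique*, 337, 663–666.

Dzindzalieta, D. (2012). Extremal Lipschitz functions in the deviation inequalities from the mean. arXiv:1205.6300.

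Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53, 281–301.

El-Yaniv, R., & Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *Journal of Artificial Intelligence Research*, 35, 193–234. arXiv:1401.3441.

Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces, 9*. Birkhäuser.

Maillard, G., & Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

Tolstikhin, I., Blanchard, G., & Kloft, M. (2014). Localized complexities for transductive learning. In *Conference on Learning Theory*. arXiv:1411.7200.

Tolstikhin, I., & Lopez-Paz, D. (2016). Minimax lower bounds for realizable transductive classification. arXiv:1602.03027.

Tolstikhin, I., Zhivotovskiy, N., & Blanchard, G. (2015). Permutational Rademacher complexity: a new complexity measure for transductive learning. In *Algorithmic Learning Theory*. arXiv:1505.02910.

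Valettas, P. (2019). On the tightness of Gaussian concentration for convex functions. *Journal d'Analyse Mathématique*, 139. arXiv:1706.09446.

van Handel, R. (2018). The Borell–Ehrhard game. *Probability Theory and Related Fields*, 170. arXiv:1605.00285.

Yang, Y. (2026). Even sharper bounds for transductive learning and its applications. arXiv:2609.28459.
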